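# Infeasible problems in the dual Newton strategy: a sharp regularization threshold and a step size rule that removes it

Claude

*Autonomous unpublished manuscript*

**Abstract** The dual Newton strategy of Frasch, Sager and Diehl solves strictly convex multistage quadratic programs by a regularized nonsmooth Newton method. For infeasible problems with feasible stages, they showed that its iterates approach a ray if the regularization parameter $\delta$ is sufficiently large, and they conjectured the same for every $\delta>0$. We disprove this conjecture and determine the exact threshold. If $L$ is a Lipschitz constant of the dual gradient and $\delta>L/2$, the dual iterates approach a ray at an R-linear rate, and the primal iterates converge R-linearly to the solution of the closest feasible problem. For every $\delta<L/2$ there is an instance on which convergence to a ray fails from an open set of starting points. We then replace the exact line search by a residual test under which the convergence result holds for every $\delta>0$. With an additional finishing procedure of the same banded structure, both convergent variants terminate finitely in exact arithmetic. They return the solution of the closest feasible problem and, in the infeasible case, the least-violation certificate. No constraint qualification is needed.

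**Keywords** Quadratic programming · Dual decomposition · Semismooth Newton method · Infeasibility detection · Closest feasible problem

**Mathematics Subject Classification** 90C20 · 49M15 · 49M29

## 1 Introduction

Model predictive control and moving horizon estimation require the repeated solution of quadratic programs (QPs) of the form

$$
\begin{aligned}
\min_z\ & \sum_{k=0}^N \Big(\tfrac12 z_k^\top H_kz_k+g_k^\top z_k\Big)\\
\text{s.t. }& E_{k+1}z_{k+1}=C_kz_k+c_k, && k=0,\dots,N-1,\\
& \underline d_k\le D_kz_k\le \overline d_k, && k=0,\dots,N .
\end{aligned}\tag{P}
$$

Here $z_k$ collects the states and controls of stage $k$, and each coupling equation has $n_x$ rows. We assume throughout that all $H_k$ are positive definite and that the inequalities of each single stage are consistent. A violation of the second assumption is found by solving one small QP per stage. The harder situation, which a disturbance can easily cause, is that the stages are feasible and (P) is not.

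The dual Newton strategy of Frasch, Sager and Diehl [11], which builds on [10,13] and underlies the solver qpDUNES, dualizes the coupling equations. It maximizes the dual function by Newton steps with an exact line search, and adds $\delta I$ to the Newton matrix whenever that matrix is singular. It terminates finitely on feasible problems that satisfy the linear independence constraint qualification (LICQ) [11, Corollary 11]. On infeasible problems, [11, Theorem 16] gives convergence to a ray for sufficiently large $\delta$, without a value for $\delta$ or a rate. Since a large $\delta$ turns the method into a gradient method, one would like to drop this restriction. Conjecture 17 of [11] states that this is possible.

The behavior of several other methods on infeasible problems is well understood. The alternating direction method of multipliers and the primal-dual hybrid gradient method yield certificates in the limit [2,3]. Gradient descent and its accelerated version find the shortest gradient of an unbounded convex function [12], with the sublinear rates established in [17]. Chiche and Gilbert [6] proved that the augmented Lagrangian method converges globally and linearly to a solution of the closest feasible convex QP. Each of its iterations requires the solution of a coupled inequality constrained QP.

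All of these analyses work in a fixed metric, whereas the metric of a Newton method changes with the active set. Results on nonsmooth Newton methods with singular matrices, such as [1,14] and the recent superlinearly convergent method for degenerate polyhedral projection [8], concern objectives with a finite optimal value. We are not aware of an earlier answer to the conjecture.

In this paper we prove the following, where $L$ is a Lipschitz constant of the dual gradient.

1. The conjecture is false. For every $\delta<L/2$ the method can be attracted to an oscillation that drifts in a wrong direction (Theorem 2).
2. For every $\delta>L/2$ the unchanged method converges R-linearly to a ray, identifies the least constraint violation after finitely many steps, and solves the closest feasible problem in the limit (Theorem 6).
3. With a different step size rule, and still one factorization per iteration, the same holds for every $\delta>0$ (Theorem 6).
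4. In the last two cases a finishing procedure gives finite termination in exact arithmetic, without feasibility or LICQ (Corollary 7).

The main tool is Lemma 5. It shows, by an induction over a finite family of affine subspaces, that the effect of the changing metric vanishes on average.

## 2 Method description

We put $n:=Nn_x$ and write (P) as

$$
\min_z\ J(z):=\tfrac12z^\top Hz+g^\top z\quad\text{s.t.}\quad \mathcal Cz+c=0,\quad z\in\mathcal Z,
$$

where $H\succ0$ and $\mathcal Z\neq\emptyset$ is the product of the stage polyhedra. We impose no rank conditions and allow infinite bounds. Norms are Euclidean unless indicated, $\|x\|_A^2:=x^\top Ax$, and $A^+$ is the pseudoinverse of $A$.

### 2.1 The dual function and its quadratic models

The dual function is

$$
f(\lambda):=\min_{z\in\mathcal Z}\ J(z)+\lambda^\top(\mathcal Cz+c),\qquad\lambda\in\mathbb R^n .
$$

The minimizer $z(\lambda)$ is computed stage by stage. It is the projection of an affine function of $\lambda$ onto a polyhedron in the $H$-norm. Hence it is Lipschitz continuous and piecewise affine with finitely many pieces [9, Proposition 4.1.4]. The function $f$ is concave and differentiable, with gradient $G(\lambda)=\mathcal Cz(\lambda)+c$.

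Let $L>0$ be any Lipschitz constant of $G$. By [15, Theorem 2.1.5], all $\lambda,\lambda'$ satisfy

$$
f(\lambda')-f(\lambda)\ge G(\lambda')^\top(\lambda'-\lambda)+\tfrac1{2L}\|G(\lambda')-G(\lambda)\|^2, \tag{1}
$$

$$
\|G(\lambda')-G(\lambda)\|^2\le -L\,\big(G(\lambda')-G(\lambda)\big)^\top(\lambda'-\lambda). \tag{2}
$$

For $p\in\mathbb R^n$ we write $f_p(\lambda):=f(\lambda)-p^\top\lambda$.

*Remark 1* Since projections are nonexpansive, $\|\mathcal CH^{-1/2}\|^2$ is a Lipschitz constant of $G$. Put $E_0=C_N=0$ and $\sigma_k:=\big\|\begin{bmatrix}E_k^\top& C_k^\top\end{bmatrix}^\top H_k^{-1/2}\big\|^2$. Each block of $\lambda$ enters two stages, so $\|\mathcal CH^{-1/2}\|^2\le2\max_k\sigma_k$. The condition $\delta>L/2$ used below is thus ensured by $\delta>\max_k\sigma_k$, which involves neither the horizon length nor the bounds.

A *working set* $W$ is a set of lower and upper stage constraints that includes all constraints with equal bounds. Let $\mathcal Z_W$ be the affine space on which the constraints in $W$ hold with equality. We only consider sets with $\mathcal Z_W\ne\emptyset$.

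**Definition 1** A working set $W$ is *admissible at* $\lambda$ if $z(\lambda)$ is the minimizer of $J(z)+\lambda^\top(\mathcal Cz+c)$ over $\mathcal Z_W$.

The active set of $z(\lambda)$ is admissible. A *region* is a set of all $\lambda$ with the same active set. By continuity, the active set of any region whose closure contains $\lambda$ is admissible at $\lambda$ as well. Definition 1 therefore covers every choice of Newton matrix allowed in [11].

Let the columns of $Z_W$ be a basis of the direction space of $\mathcal Z_W$, and put $P_W:=Z_W(Z_W^\top HZ_W)^{-1}Z_W^\top$, with $P_W=0$ if $\mathcal Z_W$ is a point. The minimizer over $\mathcal Z_W$ has the form $z_W-P_W\mathcal C^\top\lambda$. The minimal value is a concave quadratic

$$
q_W(\lambda)=-\tfrac12\lambda^\top M_W\lambda+r_W^\top\lambda+\gamma_W,\qquad M_W:=\mathcal CP_W\mathcal C^\top\succeq0,
$$

and $M_W$ is block tridiagonal. If $W$ is admissible at $\lambda$, then

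$$
f(\lambda)=q_W(\lambda),\qquad G(\lambda)=r_W-M_W\lambda\ \in\ S_W:=r_W+\operatorname{range}M_W. \tag{3}
$$

### 2.2 The closest feasible problem

Let $v$ be the shortest vector of the polyhedron $\mathcal C\mathcal Z+c$. Among the points of this polyhedron it is characterized by

$$
v^\top(\mathcal Cz+c)\ge\|v\|^2\qquad\forall z\in\mathcal Z. \tag{4}
$$

Problem (P) is feasible if and only if $v=0$. Otherwise (4) is a certificate of infeasibility. Following [6], we call

$$
\min_z\ J(z)\quad\text{s.t.}\quad\mathcal Cz+c=v,\quad z\in\mathcal Z
$$

the *closest feasible problem*. Its unique solution is denoted by $z^\ddagger$.

As in [11, Definitions 3 and 4], a *ridge* is a ray $\{\lambda+\tau\Delta:\tau\ge0\}$, $\Delta\ne0$, that lies in one region, whose direction is in the nullspace of the Newton matrix, and along which $G$ is a constant positive multiple of $\Delta$.

**Lemma 1**

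(a) *We have $f_v(\lambda)\le J(z^\ddagger)$ for all $\lambda$. Every ridge has direction $v$.*

(b) *There is a $\bar\lambda$ with $G(\bar\lambda)=v$. Every such point satisfies $z(\bar\lambda+\tau v)=z^\ddagger$ and $G(\bar\lambda+\tau v)=v$ for all $\tau\ge0$.*

(c) *We have $G(\lambda)=v$ if and only if*

$$
z(\lambda)\in\operatorname*{arg\,min}_{z\in\mathcal Z}\ G(\lambda)^\top\mathcal Cz. \tag{5}
$$

*Proof* (a) The bound follows by inserting $z^\ddagger$ in the definition of $f$. On a ridge with gradient $w$, the function $f_v(\lambda+\tau w)$ has slope $\|w\|^2-v^\top w$. This slope cannot be positive, so $\|w\|\le\|v\|$. As $w\in\mathcal C\mathcal Z+c$, we get $w=v$.

(b) The closest feasible problem has affine constraints, so its equality constraint has a multiplier $\bar\lambda$. For this multiplier $z(\bar\lambda)=z^\ddagger$. Conversely, if $G(\bar\lambda)=v$, then $z(\bar\lambda)$ is feasible for that problem and minimizes its Lagrangian over $\mathcal Z$, so it equals $z^\ddagger$. By (4), $z^\ddagger$ also minimizes $v^\top(\mathcal Cz+c)$ over $\mathcal Z$. It therefore remains the minimizer at $\bar\lambda+\tau v$.

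(c) Condition (5) is the characterization (4) for the point $G(\lambda)$. □

### 2.3 Newton iteration and step size rules

Fix $\delta>0$. We abbreviate $G^i:=G(\lambda^i)$ and $z^i:=z(\lambda^i)$.

> **Algorithm 1: Dual Newton iteration**
>
> Given $\lambda^0$, repeat for $i=0,1,\dots$
> 1. Compute $z^i$, $G^i$ and a working set $W_i$ admissible at $\lambda^i$. Put $M_i:=M_{W_i}$.
> 2. Put $\tilde M_i:=M_i$ if $M_i\succ0$, and $\tilde M_i:=M_i+\delta I$ otherwise.
> 3. Solve $\tilde M_i\Delta^i=G^i$.
> 4. Choose $\alpha_i$ by rule (E) or rule (R), and set $\lambda^{i+1}:=\lambda^i+\alpha_i\Delta^i$.

One rule is used throughout a run. If $G^i=0$, we take $\alpha_i=1$ and regard the sequence as constant from then on. The first rule is the exact line search of [11].

**(E)** $\alpha_i$ is a maximizer of $f(\lambda^i+\alpha\Delta^i)$ over $0\le\alpha\le1$.

The second is the rule we propose.

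**(R)** $\alpha_i$ is the first of the numbers $1,\frac12,\frac14,\dots$ for which $G^\alpha:=G(\lambda^i+\alpha\Delta^i)$ satisfies

$$
(G^\alpha-G^i)^\top\tilde M_i^{-1}G^\alpha\le0. \tag{6}
$$

A trial in (R) costs one round of stage QPs and one solve with the existing factorization. In the $\tilde M_i^{-1}$-norm, (6) reads $\|G^\alpha\|^2+\|G^\alpha-G^i\|^2\le\|G^i\|^2$. It is thus a relative of the natural and restrictive monotonicity tests for damped Newton methods [4,7].

*Remark 2* Rule (R) accepts the full step whenever $W_i$ is still admissible at $\lambda^i+\Delta^i$. The left-hand side of (6) is then $-\Delta^{i\top}M_i\tilde M_i^{-1}(\tilde M_i-M_i)\Delta^i\le0$. In particular, the one-step convergence of [11, Lemma 8] is preserved.

## 3 Failure of the exact line search for small regularization

On an infeasible problem, a step gains dual value simply by moving in a direction of unboundedness. This gain can conceal an overshoot in the other directions from the line search.

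**Theorem 2** (Counterexample) *Let $0<\delta<L/2$. There is an infeasible instance of (P) with $N=1$, three states, three controls, diagonal Hessians and consistent box constraints, for which $L$ is the smallest Lipschitz constant of $G$ and the following holds. For all $\lambda^0$ in a nonempty open set, the iterates of Algorithm 1 with rule (E)*

(a) *lie in the interiors of regions and change their active set in every step;*

(b) *do not converge to any ray;*

(c) *have a linearly growing distance from each fixed ridge.*

*In particular, Conjecture 17 of [11] is false.*

*Proof* Put $m:=(L-2\delta)/4>0$ and consider

$$
\begin{aligned}
\min\ &\tfrac12\|x_0\|^2+\tfrac12\|x_1\|^2+\frac{u_1^2}{2(2\delta+2m)}+\frac{u_2^2+u_3^2}{2m}-u_2+u_3\\
\text{s.t. }&x_1=x_0+\begin{bmatrix}1&1&1\\0&1&-1\\0&0&0\end{bmatrix}u+\begin{bmatrix}0\\-3m\\2L\end{bmatrix},\\
&0\le x_0\le0,\quad 0\le x_1\le 0,\quad |u_1|\le2\delta+m,\quad|u_2|\le m,\quad|u_3|\le m .
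\end{aligned}
$$

In this proof, subscripts of $u$ and $\lambda$ denote components. The control $u(\lambda)$ is obtained by clipping

$$
\big(-(2\delta+2m)\lambda_1,\ \ m(1-\lambda_1-\lambda_2),\ \ -m(1+\lambda_1-\lambda_2)\big) \tag{7}
$$

to the bounds, and

$$
G(\lambda)=(u_1+u_2+u_3,\ \ u_2-u_3-3m,\ \ 2L).
$$

The second component is at most $-m$, and $u=(0,m,-m)$ shows that $v=(0,-m,2L)$.

Every Newton matrix is a sum of some of the matrices $(2\delta+2m)e_1e_1^\top$ and $m\,w_\pm w_\pm^\top$, where $w_\pm=(1,\pm1,0)$. The sum of all three is $\operatorname{diag}(L,2m,0)$, and it is attained near $\lambda=(0,1,0)$. So $L$ is the smallest Lipschitz constant of $G$, and every step is regularized.

Let a hat denote the restriction to the first two coordinates. The bounds on $u$ give $\|\hat G\|\le2\delta+8m<2L$ everywhere. Also $\|\hat\Delta^i\|\le\|\hat G^i\|/\delta$ and $\Delta^i_3=2L/\delta$. Hence

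$$
G(\lambda^i+\alpha\Delta^i)^\top\Delta^i\ge\frac{4L^2-(2\delta+8m)^2}{\delta}>0\qquad\text{for all }\alpha,
$$

and rule (E) always returns $\alpha_i=1$.

Let $\eta_\pm:=(\pm1,0)$. By (7), the control is $(-2\delta-m,0,-m)$ at $\hat\lambda=\eta_+$, and it is $(2\delta+m,m,0)$ at $\hat\lambda=\eta_-$. In both cases two components are strictly clipped and the remaining one is strictly inside its bounds. There is thus an $\varepsilon>0$ such that for $\|\xi\|<\varepsilon$

$$
\hat G(\eta_\pm+\xi)=\begin{bmatrix}\mp(2\delta+2m)\\-2m\end{bmatrix}-\hat M_\pm\xi,\qquad \hat M_\pm=m\begin{bmatrix}1&\pm1\\\pm1&1\end{bmatrix}.
$$

The constant vector equals $(\hat M_\pm+\delta I)(\eta_\mp-\eta_\pm)$. One iteration therefore maps

$$
\eta_\pm+\xi\ \longmapsto\ \eta_\mp+\delta(\hat M_\pm+\delta I)^{-1}\xi .
$$

Both matrices $\delta(\hat M_\pm+\delta I)^{-1}$ have norm one. Since $w_+\perp w_-$, their product is $\frac{\delta}{\delta+2m}I$. For $\|\hat\lambda^0-\eta_+\|<\varepsilon$ this proves (a) and

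$$
\lambda^i=\big((-1)^i,\ 0,\ \lambda^0_3+2Li/\delta\big)+o(1).
$$

The increments accumulate at the two linearly independent vectors $(\pm2,0,2L/\delta)$. The distance of the iterates from a fixed line hence cannot tend to zero, which is (b). Finally, $\lambda^i/i\to(0,0,2L/\delta)$, and this limit is not parallel to $v$. Statement (c) follows from Lemma 1(a). □

In this example $\|M_iG^i\|\to\sqrt2\,mL$, so the test $M_iG^i\approx0$ suggested in [11, Sect. 5] does not detect the infeasibility. Averaging does not recover $v$ either, since the mean of the gradients tends to $(0,-2m,2L)$.

*Remark 3* Convergence can also fail for $\delta=L/2$. Delete $u_2$ and $u_3$ from the example and put $m=0$. At $\lambda_1=\pm1$ the bound on $u_1$ is weakly active. If the working set is the full active set, then $M_i=0$, and the iterates starting from $(1,0,0)$ are $\lambda^i=((-1)^i,0,4i)$.

## 4 Convergence of the algorithm

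We consider the two settings

**(H1)** rule (E) is used and $\delta>L/2$;

**(H2)** rule (R) is used and $\delta>0$ is arbitrary.

Constants in this section may depend on the problem data, on $\delta$ and on the run, but not on the iteration index. Only finitely many matrices can occur as $\tilde M_i$, so their eigenvalues lie in an interval $[\beta,\bar\beta]$ with $\beta>0$.

### 4.1 Progress of a single step

Theorem 2 shows that ascent in $f$ is not enough. We need ascent that persists when a constant drift is subtracted.

**Definition 2** A vector $p\in\mathbb R^n$ is *neutral for step $i$* if

$$
M_ip=0\qquad\text{and}\qquad p^\top G^i=p^\top G^{i+1}=\|p\|^2 .
$$

The vector $0$ is always neutral. We measure the deviation of a step from a proximal point step by

$$
e^i:=\lambda^{i+1}-\lambda^i-\frac{\alpha_i}{\delta}\,G^{i+1}. \tag{8}
$$

**Lemma 3** *Let $\underline\alpha:=\min\{1,\beta/(2L)\}$. There are constants $\kappa,K_e>0$ with the following properties.*

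(a) *For both rules and every $\delta>0$, we have $\alpha_i\ge\underline\alpha$ and $f(\lambda^{i+1})-f(\lambda^i)\ge\kappa\|G^i\|^2$.*

(b) *Under (H1) or (H2), every $p$ that is neutral for step $i$ satisfies*

$$
f_p(\lambda^{i+1})-f_p(\lambda^i)\ge\kappa\|G^i-p\|^2\qquad\text{and}\qquad\|e^i\|\le K_e\|G^i-p\| .
$$

*Proof* If $G^i=0$, only $p=0$ is neutral and there is nothing to prove. Let $G^i\neq0$.

For rule (E), observe that

$$
G(\lambda^i+\alpha\Delta^i)^\top\Delta^i\ge(1-\alpha L/\beta)\,\|\Delta^i\|_{\tilde M_i}^2 .
$$

Thus $\alpha_i\ge\min\{1,\beta/L\}$. Integration up to this value shows that $f$ increases by at least $\frac12\underline\alpha\|\Delta^i\|^2_{\tilde M_i}\ge\frac12\underline\alpha\|G^i\|^2/\bar\beta$. This is (a) for rule (E).

For rule (R), put $y_\alpha:=G^\alpha-G^i$. The left-hand side of (6) equals $y_\alpha^\top\tilde M_i^{-1}y_\alpha+y_\alpha^\top\Delta^i$. By (2) it is at most $(1/\beta-1/(\alpha L))\|y_\alpha\|^2$. So (6) holds for all $\alpha\le\beta/L$, and $\alpha_i\ge\underline\alpha$.

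Now let $p$ be neutral, and put $h:=G^i-p$ and $y:=G^{i+1}-G^i$. If $p\ne0$, then $M_i$ is singular and $\tilde M_i=M_i+\delta I$. In all cases we therefore have

$$
p^\top h=p^\top y=0,\qquad\tilde M_i^{-1}p=p/\delta,\qquad\Delta^i=p/\delta+\tilde M_i^{-1}h. \tag{9}
$$

Let $a$ and $b$ be the $\tilde M_i^{-1}$-norms of $h$ and $y$, and let $\beta_i$ be the smallest eigenvalue of $\tilde M_i$. From (1) and (9),

$$
f_p(\lambda^{i+1})-f_p(\lambda^i)\ge\alpha_i(h+y)^\top\tilde M_i^{-1}h+\frac{\|y\|^2}{2L}\ge\alpha_i(a^2-ab)+\frac{\beta_i}{2L}b^2. \tag{10}
$$

Under (H2), (6) and (9) give $b^2\le-y^\top\tilde M_i^{-1}h\le ab$, hence $b\le a$. The right-hand side of (10) is then at least

$$
\underline\alpha\,(a^2-ab+b^2)\ge\tfrac34\underline\alpha\,a^2 .
$$

Under (H1), the case $p=0$ is covered by (a). For $p\ne0$ we have $\beta_i=\delta$. As $\alpha_i\le1$, the right-hand side of (10) is at least

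$$
\alpha_i\Big(a^2-ab+\frac{\delta}{2L}b^2\Big)\ge\underline\alpha\Big(1-\frac L{2\delta}\Big)a^2 .
$$

Since $a^2\ge\|h\|^2/\bar\beta$, the first inequality in (b) follows in both settings. With $p=0$ it also completes (a) for rule (R).

Finally, (2) and (9) give $\|y\|^2\le-L\alpha_i\,y^\top\tilde M_i^{-1}h$, so $\|y\|\le L\|h\|/\beta$. By (9), $e^i=\alpha_i\big(\tilde M_i^{-1}h-(h+y)/\delta\big)$, which yields the second inequality. □

### 4.2 Boundedness of the primal iterates

The next lemma is immediate if $\mathcal Z$ is bounded. It is needed because some states are often unconstrained.

**Lemma 4** *For both rules and every $\delta>0$, the sequences $z^i$, $G^i$ and $\lambda^{i+1}-\lambda^i$ are bounded. Moreover, for each working set $W$ and each $w\in S_W$,*

$$
\sup\{|f_w(\lambda^i)|:\ W_i=W\}<\infty. \tag{11}
$$

*Proof* Put $\nu(\lambda):=Hz(\lambda)+g+\mathcal C^\top\lambda$, which is Lipschitz continuous. By optimality, $z(\lambda)$ minimizes $\nu(\lambda)^\top z$ over $\mathcal Z$. Write $\mathcal Z$ as the sum of a cone and the convex hull of a finite set $V$. A linear function that is bounded below on $\mathcal Z$ attains its minimum in $V$. Therefore

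$$
f(\lambda)+\tfrac12\|z(\lambda)\|_H^2=c^\top\lambda+\nu(\lambda)^\top z(\lambda)=c^\top\lambda+\min_{z\in V}\nu(\lambda)^\top z ,
$$

and this function is globally Lipschitz continuous. Put $\omega_i:=\frac12\|z^i\|_H^2$. Lemma 3(a) and $\|\lambda^{i+1}-\lambda^i\|\le\|G^i\|/\beta$ give a constant $K$ with

$$
\omega_{i+1}\le\omega_i+K\|G^i\|-\kappa\|G^i\|^2. \tag{12}
$$

As $P_W\succeq0$, the matrix $P_W\mathcal C^\top$ vanishes on $\ker M_W$. For $W=W_i$, (3) thus gives

$$
z^i=z_W-P_W\mathcal C^\top M_W^+(r_W-G^i).
$$

If $\|G^i\|\le K/\kappa$, this formula bounds $\omega_i$ by a constant, and (12) bounds $\omega_{i+1}$ by a constant. If $\|G^i\|>K/\kappa$, then $\omega_{i+1}\le\omega_i$. Hence $z^i$ is bounded, and so are $G^i$ and the steps.

Over the indices with $W_i=W$, the vectors $M_W\lambda^i=r_W-G^i$ are bounded. So are the projections of $\lambda^i$ onto $\operatorname{range}M_W$. For $w\in S_W$, the value

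$$
f_w(\lambda^i)=-\tfrac12\lambda^{i\top}M_W\lambda^i+(r_W-w)^\top\lambda^i+\gamma_W
$$

depends only on this projection. This proves (11). □

*Remark 4* A weak substitute for the conjecture holds for rule (E) and every $\delta>0$. By Lemma 3(a), $f(\lambda^i)\ge f(\lambda^0)+i\kappa\|v\|^2$, and by Lemma 4 the sequence $\lambda^i/i$ is bounded. Each of its accumulation points $w$ therefore satisfies $w^\top(\mathcal Cz+c)\ge\kappa\|v\|^2$ on $\mathcal Z$. If $v\neq 0$, then $w$ certifies infeasibility, but by Theorem 2 it need not be parallel to $v$.

### 4.3 Comparison with the proximal point iteration

Lemma 3 provides many merit functions $f_p$, each valid only while $p$ stays neutral. The following lemma combines them.

**Lemma 5** *Under (H1) or (H2), $\sum_{j<i}\|e^j\|^2=O(i^{\,n/(n+1)})$. In particular, $\sum_{j<i}\|e^j\|=o(i)$.*

*Proof* A *window* is a set of indices $\{s,\dots,t\}$ with $s<t$. Its *length* is $t-s$, its *steps* are $s,\dots,t-1$, and its *type* is the set $\{W_s,\dots,W_t\}$. Its *space* is

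$$
S:=\operatorname{aff}\big(S_{W_s}\cup\dots\cup S_{W_t}\big),
$$

its *dimension* is $\dim S$, and its *drift* $p$ is the shortest vector in $S$. We first establish two properties of the drift.

*(i) The drift is neutral for all steps of the window.* Indeed, $p$ is orthogonal to the linear space $S-p$. By (3), this space contains $\operatorname{range}M_j$ and $G^j-p$ for $s\le j\le t$.

*(ii) There is a constant $K'$ such that every window of length at most $T$, with drift $p$, satisfies $|f_p(\lambda^j)|\le K'T$ at all of its indices $j$.*

To see this, fix for each of the finitely many types a finite representation $p=\sum_l\theta_lw_l$. Here $\sum_l\theta_l=1$, and each $w_l$ lies in $S_W$ for some $W$ in the type. Then $f_p=\sum_l\theta_lf_{w_l}$. By (11), each $|f_{w_l}(\lambda^j)|$ is bounded by a constant at one index of the window at least. The steps and gradients are bounded by Lemma 4, so $f_{w_l}(\lambda^j)$ changes by at most a constant per step. Only finitely many $\theta_l$ and $w_l$ occur altogether, and (ii) follows.

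We now show by induction on $d=0,\dots,n$ that there are constants $K_d$ with

$$
\sum_{j=s}^{t-1}\|e^j\|^2\le K_d\,(t-s)^{d/(d+1)}\quad\text{for all windows of dimension at most }d. \tag{13}
$$

For $d=0$ we have $G^j=p$ throughout the window. Then $e^j=0$ by (i) and Lemma 3(b).

Let $d\ge1$, and consider a window of dimension exactly $d$, with length $\ell$, space $S$ and drift $p$. Put $T:=\lceil\ell^{d/(d+1)}\rceil\le\ell$. Cut the window into at most $2\ell/T$ subwindows of length at most $T$, with consecutive subwindows sharing an endpoint. The space of each subwindow is contained in $S$. Call a subwindow *full* if its space equals $S$.

The subwindows that are not full have dimension at most $d-1$. By induction they contribute at most

$$
\frac{2\ell}T\,K_{d-1}T^{(d-1)/d}=2K_{d-1}\,\ell\,T^{-1/d}\le2K_{d-1}\,\ell^{d/(d+1)}
$$

to the sum in (13).

If there are full subwindows, let $s'$ be the first index of the first one and $t'$ the last index of the last one. Both of these subwindows have drift $p$. By (ii), $|f_p(\lambda^{s'})|\le K'T$ and $|f_p(\lambda^{t'})|\le K'T$. By (i), applied to the whole window, $p$ is neutral for every step between $s'$ and $t'$. Lemma 3(b) now gives

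$$
\sum_{j=s'}^{t'-1}\|e^j\|^2\le\frac{K_e^2}\kappa\big(f_p(\lambda^{t'})-f_p(\lambda^{s'})\big)\le\frac{2K_e^2K'}\kappa\,T\le\frac{4K_e^2K'}\kappa\,\ell^{d/(d+1)} .
$$

This sum covers all full subwindows, so (13) is proved.

The first claim is (13) for $d=n$ and the window $\{0,\dots,i\}$. The second follows from the Cauchy–Schwarz inequality. □

### 4.4 Convergence to a ridge

Put $\tau_i:=\delta^{-1}\sum_{j<i}\alpha_j$, so that $\tau_i\ge i\underline\alpha/\delta$. The function $f_v$ already appears in the proof of [11, Theorem 16], where $\delta$ is taken large in order to make it increase along the iterates. We show instead that $v$ becomes neutral after finitely many steps.

**Theorem 6** (Linear convergence to a ridge) *Assume (H1) or (H2). For every $\lambda^0$ and every choice of admissible working sets in Algorithm 1, there are $\lambda^\infty\in\mathbb R^n$, $K>0$ and $\rho\in(0,1)$ such that*

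$$
\|\lambda^i-\lambda^\infty-\tau_iv\|+\|G^i-v\|+\|z^i-z^\ddagger\|\le K\rho^i\qquad\forall i. \tag{14}
$$

*If (P) is feasible, $\lambda^\infty$ maximizes $f$. If (P) is infeasible, $\{\lambda^\infty+\tau v:\tau\ge\bar\tau\}$ is a ridge for some $\bar\tau$. In both cases, for all sufficiently large $i$, the orthogonal projection of $G^i$ onto $\ker M_i$ is exactly $v$.*

*Proof* Call a working set *recurrent* if it equals $W_i$ for infinitely many $i$. From some index on, all $W_i$ are recurrent.

*Step 1: the direction of the iterates.* We use the standard estimate for inexact proximal point steps, cf. [16]. Take $\bar\lambda$ from Lemma 1(b) and put $\xi^i:=\lambda^i-\bar\lambda-\tau_iv$. By (8),

$$
\xi^{i+1}=\xi^i+e^i+\frac{\alpha_i}\delta(G^{i+1}-v).
$$

Since $v=G(\bar\lambda+\tau_{i+1}v)$, concavity gives $(G^{i+1}-v)^\top\xi^{i+1}\le0$. Taking the inner product with $\xi^{i+1}$, we obtain $\|\xi^{i+1}\|\le\|\xi^i\|+\|e^i\|$. Lemma 5 yields $\|\xi^i\|=o(i)$, and hence

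$$
\lambda^i/\tau_i\to v. \tag{15}
$$

*Step 2: $v$ is eventually neutral.* Let $W$ be recurrent, and let $i$ run through the indices with $W_i=W$. The vectors $M_W\lambda^i=r_W-G^i$ are bounded, so (15) implies $M_Wv=0$. By (11) with $w=r_W$ and by Lemma 1(a),

$$
(r_W-v)^\top\lambda^i=f_v(\lambda^i)-f_{r_W}(\lambda^i)
$$

is bounded above. Dividing by $\tau_i$ gives $r_W^\top v\le\|v\|^2$. On the other hand, $r_W^\top v=v^\top G^i\ge\|v\|^2$ by (3) and (4). So $M_iv=0$ and $v^\top G^i=\|v\|^2$ whenever $W_i$ is recurrent. Consequently $v$ is neutral for all sufficiently late steps.

*Step 3: the rate.* By Lemma 3(b), $f_v(\lambda^i)$ is eventually nondecreasing. By Lemma 1(a) it has a finite limit $\bar f$. With $\varepsilon_i:=\bar f-f_v(\lambda^i)$, all large $i$ satisfy

$$
\kappa\|G^i-v\|^2\le\varepsilon_i-\varepsilon_{i+1}\le\varepsilon_i. \tag{16}
$$

In particular $G^i\to v$.

Let $W$ be recurrent. As $S_W$ is closed, $v\in S_W$. The concave quadratic $q_W(\lambda)-v^\top\lambda$ therefore has a finite maximum $\bar q_W$. For $W_i=W$, (3) gives

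$$
\bar q_W-f_v(\lambda^i)=\tfrac12(G^i-v)^\top M_W^+(G^i-v).
$$

Passing to the limit shows $\bar q_W=\bar f$. Hence $\varepsilon_i\le K''\|G^i-v\|^2$ for all large $i$, with some $K''>\kappa$. Together with (16) this gives $\varepsilon_{i+1}\le(1-\kappa/K'')\varepsilon_i$. Thus $\|G^i-v\|$ tends to zero R-linearly.

We have also shown that $M_iv=0$ and $G^i-v\in\operatorname{range}M_i$ for large $i$. This is the last assertion of the theorem.

*Step 4: the limiting ray.* By (9) with $p=v$, for large $i$,

$$
(\lambda^{i+1}-\tau_{i+1}v)-(\lambda^i-\tau_iv)=\alpha_i\tilde M_i^{-1}(G^i-v).
$$

So $\lambda^i-\tau_iv$ converges R-linearly to some $\lambda^\infty$, and $G(\lambda^\infty+\tau_iv)\to v$. The map $\tau\mapsto G(\lambda^\infty+\tau v)$ is piecewise affine with finitely many pieces, so it is affine for large $\tau$. It therefore equals $v$ for large $\tau$. By Lemma 1(b), $z(\lambda^\infty+\tau v)=z^\ddagger$ for these $\tau$. The Lipschitz continuity of $z(\cdot)$ completes the proof of (14).

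If $v=0$, we have $G(\lambda^\infty)=0$. If $v\ne0$, the tail of the ray lies in the region given by the active set of $z^\ddagger$, and $G=v$ along it. A working set $W$ that is admissible at a point $\lambda^\infty+\tau v$ of the tail satisfies

$$
r_W-M_W\lambda^\infty-\tau M_Wv=v .
$$

If $M_Wv\ne0$, this holds for at most one $\tau$. Beyond finitely many such values, the tail is a ridge. □

By Theorems 2 and 6 and Remark 3, the exact line search converges to a ray on all infeasible instances with feasible stages and Lipschitz constant $L$, for all starting points and admissible working sets, if and only if $\delta>L/2$.

## 5 Finite termination

A solver should return $v$ and $z^\ddagger$ exactly and be able to recognize them. Condition (5) is a suitable stopping test. It holds if and only if $z(\lambda)$ solves

$$
\min_{z\in\mathcal Z}\ \tfrac12\|z-z(\lambda)\|_H^2+G(\lambda)^\top\mathcal Cz,
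$$

so it costs one more round of stage QPs.

Several regions may meet along the limiting ray, and a single undamped step need not then reach a point satisfying (5). We therefore accumulate Newton matrices. The idea of collecting linearizations until their rank can no longer grow is taken from Charisopoulos and Davis [5]. Here it suffices to add the matrices, which preserves the band structure. The pseudoinverse discards the unknown vector $v$.

> **Algorithm 2: Finishing procedure**
>
> Given $\mu^0$, put $\bar M_{-1}:=0$ and repeat for $j=0,\dots,n$
> 1. Compute $z(\mu^j)$, $G(\mu^j)$ and a working set $W$ admissible at $\mu^j$.
> 2. If (5) holds at $\mu^j$, return $\mu^j$, $z(\mu^j)$ and $G(\mu^j)$.
> 3. Put $\bar M_j:=\bar M_{j-1}+M_W$ and $\mu^{j+1}:=\mu^j+\bar M_j^+G(\mu^j)$.
>
> If the loop ends without returning, report failure.

**Corollary 7** (Finite termination) *Assume (H1) or (H2), and exact arithmetic. In every $n$th iteration of Algorithm 1, call Algorithm 2 with $\mu^0=\lambda^i$, and discard its iterates if it fails. This method stops after finitely many iterations and returns $z^\ddagger$, $v$ and a point $\mu$ with $G(\mu)=v$. If $v=0$, this solves (P). Otherwise $v$ is the least violation of the coupling equations and certifies infeasibility through (4).*

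*Proof* By Lemma 1, any returned result is correct. We show that Algorithm 2 succeeds for all large $i$.

We first claim that there are $\varepsilon>0$ and $\bar\tau$ with the following property. If $\tau\ge\bar\tau$, $\|\mu-\lambda^\infty-\tau v\|\le\varepsilon$, and $W$ is admissible at $\mu$, then

$$
M_Wv=0\qquad\text{and}\qquad r_W-M_W\lambda^\infty=v. \tag{17}
$$

Otherwise one fixed $W$ that violates (17) is admissible at points $\mu_l=\lambda^\infty+t_lv+o(1)$ with $t_l\to\infty$. By Theorem 6 and the Lipschitz continuity of $G$,

$$
r_W-M_W\lambda^\infty-t_lM_Wv=G(\mu_l)+o(1)\to v .
$$

This forces (17), a contradiction.

Take $i$ so large that $\tau_i\ge\bar\tau$ and $\|\lambda^i-\lambda^\infty-\tau_iv\|\le\varepsilon$. Put $\xi^j:=\mu^j-\lambda^\infty-\tau_iv$. We show by induction that, on entering pass $j$,

$$
\|\xi^j\|\le\varepsilon,\qquad\bar M_{j-1}\xi^j=0,\qquad\bar M_{j-1}v=0,\qquad\operatorname{rank}\bar M_{j-1}\ge j .
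$$

This is clear for $j=0$. Suppose that it holds for $j$ and that the test fails at $\mu^j$. By (17), $G(\mu^j)=v-M_W\xi^j$, and by Lemma 1(c), $M_W\xi^j\ne0$. Both $\bar M_{j-1}$ and $M_W$ are positive semidefinite, so

$$
\ker\bar M_j=\ker\bar M_{j-1}\cap\ker M_W .
$$

This space contains $v$ but not $\xi^j$, hence $\operatorname{rank}\bar M_j\ge j+1$. Moreover $G(\mu^j)=v-\bar M_j\xi^j$ and $\bar M_j^+v=0$, so that

$$
\xi^{j+1}=(I-\bar M_j^+\bar M_j)\,\xi^j .
$$

Thus $\xi^{j+1}$ is the orthogonal projection of $\xi^j$ onto $\ker\bar M_j$, which completes the induction. Since the rank cannot exceed $n$, the test succeeds in pass $n$ at the latest. □

*Remark 5* The matrix $\bar M_j$ is block tridiagonal and positive semidefinite. In its Cholesky elimination a zero pivot comes with a zero column, which can be dropped. This gives $\bar M_j=FF^\top$ with $F$ block bidiagonal and of full column rank. Then $\bar M_j^+=F(F^\top F)^{-2}F^\top$, where $F^\top F$ is block tridiagonal and positive definite. A pass of Algorithm 2 therefore needs two rounds of stage QPs and $O(Nn_x^3)$ operations for the linear system. The calls in Corollary 7 increase the number of stage QPs and banded factorizations only by a constant factor.

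## 6 Conclusions and outlook

With the exact line search, the dual Newton strategy is guaranteed to approach a ridge precisely when $\delta>L/2$. Below this threshold, the gain along a direction of unboundedness can hide an oscillation. The residual test (6) is insensitive to such a drift and restores convergence for every $\delta>0$. In both convergent cases the method solves the closest feasible problem at an R-linear rate, and it can be completed to a finite algorithm without a constraint qualification.

Our results concern regularization by $\delta I$ and do not cover the regularization of individual pivots that is also described in [11]. The constants in Theorem 6 depend on the quadratic pieces of $f$, and we give no explicit bound on the number of iterations before $v$ is identified. Algorithm 2 requires rank decisions, so its behavior in floating point arithmetic remains to be studied, as does the practical performance of rule (R).
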